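# Pac-Learning Recursive Logic Programs from an Unreliable Base-Case Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-clause closed linear recursive ij-determinate programs are known to be pac-learnable given an oracle that recognizes the base case, and to be as hard to learn as DNF without one. We show that the oracle need only be slightly better than a coin. We describe an algorithm called AUDIT that identifies any such program exactly from equivalence queries, and hence pac-learns it, even if the oracle has only an advantage $\gamma$ over chance, repeats its errors on all goals that look alike, and also tells $\ell$ adversarial lies. The running time is polynomial in $1/\gamma$, $\ell$ and the usual parameters. A second algorithm handles any constant number of recursive calls, provided that random errors on different goals are independent. This proviso cannot be dropped: with two recursive calls, systematic errors at any constant rate make learning cryptographically hard.

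## Introduction

An *inductive logic programming* system constructs a logic program from labeled examples and a background theory. Recursive programs are especially difficult to construct in this way, since the label of an example says little about the subgoals used in proving it.

Cohen [1993] overcame this difficulty for two-clause closed linear recursive ij-determinate programs. His algorithm FORCE2 finds a consistent program in polynomial time, given a bound on the depth of proofs and a function BASECASE that tells whether the base clause covers a goal. He later extended the result to exact identification from equivalence queries, and to any constant number of recursive calls [Cohen, 1995a]. Horváth *et al.* [1996] showed that recursive programs of this kind can be learned when the labels of the examples are noisy. Without BASECASE, even the linear class is as hard to learn as DNF [Cohen, 1995b].

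These results leave open what happens when BASECASE is available but fallible. There are two obstacles.

*One error can be fatal.* Consider the program

```
all_even(Xs) ← null(Xs).
all_even(Xs) ← components(Xs,X,Ys), even(X), all_even(Ys).
```

It has a single base goal, *all_even([])*. If BASECASE rejects that goal, FORCE2 generalizes the recursive clause to cover the empty list, loses the variable *Ys*, and discards the correct recursive call.

*Errors are hard to locate.* A faulty procedure gives the same answer when it is asked again. Persistent errors have been studied for membership queries, both when they are random [Goldman *et al.*, 1990; Ron and Rubinfeld, 1995] and when they are malicious [Angluin *et al.*, 1997]. There, however, the oracle and the labels describe the same concept. BASECASE describes a hidden part of the target, and a positive example does not reveal where its proof ends.

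In this paper we show that the class learned by FORCE2 remains learnable from an oracle that is wrong almost half of the time (Theorem 1). The labels may be noisy as well (Corollary 2). We then consider the larger class of [Cohen, 1995a], which turns out to tolerate independent errors (Theorem 2) but not systematic ones (Theorem 3). To our knowledge, these are the first learnability results for these classes that allow the base-case oracle to err.

## The class of learnable programs

Fix constants $i$ and $j$. The background theory $K$ is a set of ground facts over $n$ predicates of arity at most $j$, and equality is available. The target predicate $p$ also has arity at most $j$, and does not occur in $K$. A *goal* is a ground $p$-atom.

Clauses are function-free and ij-determinate [Muggleton and Feng, 1992]. As in [Cohen, 1995a], determinacy is guaranteed by declared *modes*. A mode divides the arguments of a predicate into inputs and outputs, so that in $K$ the inputs determine the outputs. The mode with no outputs is always allowed. We consult $K$ only by looking up a tuple of inputs, at unit cost. Thus $K$ may be infinite, and our bounds do not depend on its size.

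We use the standard translation of determinate clauses into conjunctions [Džeroski *et al.*, 1992; Cohen, 1995a]. Each output position of a mode defines a partial function. A *term* is obtained from the argument positions of $p$ by composing these functions to depth at most $i$. A *test* is a background predicate, or equality, applied to terms. It holds at a goal if its terms are defined there and the resulting fact is true. A *call* is a tuple of terms, one for each argument of $p$, and so is a partial map from goals to goals.

Let $F$ be the set of tests, and let $N=n^{O(1)}$ bound both $|F|$ and the number of calls. Replacing each variable by the term that computes it turns the nonrecursive part of a clause into a set of tests, and a closed recursive literal into a call. Conversely, every set of tests can be written as an ij-determinate body. The *type* of a goal is the set of tests that hold at it. A goal *satisfies* a set of tests if that set is contained in its type.

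A two-clause program with $k$ closed recursive calls is therefore given by sets $B,R\subseteq F$ and calls $f_1,\dots,f_k$:

$$g \leftarrow g \text{ satisfies } B, \qquad\qquad g\leftarrow g\text{ satisfies }R,\ f_1(g),\dots,f_k(g).$$

It is *linear* if $k=1$. Let $\mathrm{def}(f)$ be the set of tests $t=t$ for the terms $t$ of $f$. We may assume that $R$ contains $\mathrm{def}(f)$ for each of the program's calls.

A goal is *true* if the target derives it. A *base goal* is one that satisfies $B$, and a *base type* is one that contains $B$. The *proof* of a true goal is the set of goals reached from it by repeatedly applying the calls to non-base goals. A true non-base goal satisfies $R$, and its subgoals are derived before it in bottom-up evaluation. Hence a proof consists of true goals and is acyclic.

Examples come from a set $U$ of goals, and the learner is given a number $d$ such that every true goal in $U$ has a proof of at most $d$ goals. For linear programs, $d$ is Cohen's MAXDEPTH bound. Hypotheses are also run with a limit of $d$ goals. An *equivalence query* presents a hypothesis to a teacher, who either accepts it as correct on $U$ or returns a member of $U$ that it misclassifies.

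It remains to say how the oracle may fail. There are two versions of the definition. In the *per goal* version, the *key* of a goal is the goal itself. In the *per type* version, its key is its type.

**Definition.** BASECASE is *$(\gamma,\ell)$-weak* on a set $G$ of goals, where $0<\gamma\le1$, if there is a number $\beta\in[0,1]$ with the following property. Whenever the oracle is asked about a goal $g\in G$ whose key has not occurred in an earlier question, it tosses a coin. Conditional on all earlier events, the coin shows "true" with probability

- exactly $\beta$, if $g$ is not a base goal;
- at least $\beta+\gamma$, if $g$ is a base goal.

The oracle reports the coin, except that an adversary may overrule it up to $\ell$ times in all. The answers to all other questions are arbitrary.

The teacher and the adversary may know the target and everything that has happened so far, but cannot foresee a coin. The learner is given $\gamma$ and $\ell$, but not $\beta$.

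Several natural oracles are special cases. Cohen's oracle has $\beta=0$, $\gamma=1$ and $\ell=0$. A deterministic procedure that is wrong on at most $\ell$ keys is $(1,\ell)$-weak. Persistent random errors at rate $\eta<1/2$ give $\beta=\eta$ and $\gamma=1-2\eta$. A sufficient condition that recognizes each base key independently with probability $\gamma$ has $\beta=0$.

The per type version is the weaker assumption. It allows *systematic* errors, such as those of a procedure that examines a goal only through the tests.

## The AUDIT learning algorithm

AUDIT learns linear programs, and uses types as keys. It is shown in Figure 1. Given a confidence parameter $\delta\in(0,1)$, it sets

$$s=d(N^2+d),\qquad \kappa=4sN/\gamma,\qquad \Lambda=2\ln(2N/\delta),$$

$$M=\lceil 2\kappa(\ell+1)+4\kappa^2\Lambda\rceil,\qquad \tau=\ell+1+\sqrt{M\Lambda},\qquad L=\lfloor 3N\tau/\gamma\rfloor ,$$

and $Q=(N^2+1)(L+1)$. Since $L+1\le 4N\tau/\gamma$, these choices give

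$$s(L+1)\le \kappa\tau=\kappa(\ell+1)+\kappa\sqrt{M\Lambda}\le M. \tag{1}$$

```
program AUDIT
  W := ∅                                      % keys asked about so far
  for each call f and each β' in {0, 1/M, ..., 1} do          % one run
    A := F;  C := F;  B_r := F for each r in F;  Z := W
    set all scores and counts to 0
    while this run has handled fewer than Q positive counterexamples do
      H := the program with recursive clause (A,f) and base clauses
             C,  B_r for each r in A,  and z for each z in Z
      ask an equivalence query; if H is accepted then return H
      if the counterexample e is negative then
        consider the base clause that ends H's first derivation of e
        if it is some z in Z then delete z from Z
        elseif it is some B_r with r not in def(f) then delete r from A
        else abandon this run
      else
        audit(the passed goals of e)
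        add to Z the types that this audit added to W
        if e has a stopping goal g then
          choose r in A and b in B_r that both fail at g
          count(r,b) := count(r,b) + 1
          if count(r,b) > L then delete b from B_r
  return "failure"

subroutine audit(S)
  for each g in S do
    if the key of g is not in W then
      add the key of g to W
      y := 1 if BASECASE(g), and 0 otherwise
      for each test b that fails at g do score(b) := score(b) + y - β'
  delete from C every test b with score(b) > τ
```

Figure 1: The AUDIT algorithm

The figure uses the following terms. Starting from an example $e$, follow $e,f(e),f(f(e)),\dots$ until a goal fails to satisfy $A$, or until $d$ goals have been visited. The visited goals that satisfy $A$ are the *passed goals* of $e$. The one that does not, if there is one, is the *stopping goal*. If $H$ does not cover $e$, then no visited goal satisfies a base clause of $H$, so the pair $(r,b)$ in the figure exists. All choices are made by a fixed rule.

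To see the idea, suppose that *all_even([2,4])* is a positive counterexample and that its stopping goal is *all_even([])*. There are three possible explanations for the mistake, and the algorithm tries them in order.

The first is that a passed goal is a base goal. AUDIT adopts each new type among the passed goals as a tentative base clause, *whatever the oracle says about it*. Wrong tentative clauses are removed when they produce negative counterexamples. The oracle's answers are used only in aggregate, to generalize $C$, and we will see that this explanation can be right at most $L$ times.

The second is that the stopping goal is a base goal. Once a pair $(r,b)$ has been chosen more than $L$ times, the first explanation cannot account for it. The target then cannot have both $r$ in its recursive clause and $b$ in its base clause. AUDIT accordingly deletes $b$ from $B_r$, which is its guess at the base clause on the assumption that $r\in R$.

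The third is that the recursive clause is too specific. If $B_r$ ever produces a negative counterexample, the assumption $r\in R$ is refuted, and $r$ is deleted from $A$.

Several ingredients have precedents. The scores are the usual statistics for learning conjunctions under noise [Angluin and Laird, 1988; Kearns, 1998]. Tables of exceptions are used against lies by Angluin *et al.* [1997]. Pairs of tests are used to learn 2-term DNF by Pitt and Valiant [1988]. The enumeration of calls is from FORCE2.

## Formal results

**Theorem 1** *Let the target be a two-clause linear and closed recursive ij-determinate program, and let BASECASE be $(\gamma,\ell)$-weak per type on the goals that satisfy $R$. Then with probability at least $1-\delta$, AUDIT returns a program that agrees with the target on all of $U$. This program is ij-determinate, has a single recursive clause, and does not call BASECASE. For fixed $i$ and $j$, the running time is polynomial in $n$, $d$, $1/\gamma$, $\ell$ and $\log(1/\delta)$.*

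We first analyze the subroutine, for either kind of key. Call an audit *useful* if, when it begins, $S$ contains a base goal that does not satisfy $C$ and whose key is not in $W$.

**Lemma 1** *Let BASECASE be $(\gamma,\ell)$-weak on $G$. Consider a run with $|\beta'-\beta|\le 1/M$, conditional on everything before it. With probability at least $1-\delta$, the following hold for as long as the run has asked BASECASE at most $M$ questions, all about goals in $G$:*

*(a) $C\supseteq B$;*

*(b) at most $L$ of the run's completed audits are useful.*

*Proof.* Let $g_1,g_2,\dots$ be the goals asked about in the run, stopping after $M$ of them or just before the first one outside $G$. Each has a new key. Let $x_a$ be the coin for $g_a$, let $\mu_a$ be its conditional mean, and let $y_a$ be the answer. For a test $b$, write $\sum^b$ for a sum over those questions so far at whose goal $b$ fails.

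The sums $\sum^b(x_a-\mu_a)$ form a martingale with at most $M$ increments, each of absolute value at most 1. By the maximal form of the Azuma–Hoeffding inequality [Hoeffding, 1963], such a martingale ever exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/2M}$. For $\lambda=\sqrt{M\Lambda}$ this is $\delta/N$. So with probability at least $1-\delta$ it happens for no test $b$, and we assume this from now on.

Now write

$$y_a-\beta'=(y_a-x_a)+(x_a-\mu_a)+(\beta-\beta')+(\mu_a-\beta).$$

When summed, the first three terms contribute at most $\ell$, $\sqrt{M\Lambda}$ and $1$ in absolute value. Hence at all times

$$\Big|\,\mathrm{score}(b)-\sum\nolimits^b(\mu_a-\beta)\Big|\le\tau. \tag{2}$$

Each summand in (2) is $0$ for a non-base goal and at least $\gamma$ for a base goal. A test in $B$ fails only at non-base goals, so its score never exceeds $\tau$. This proves (a).

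Charge each useful audit to a test $b\in C$ that fails at the base goal in question. The audit asks about a goal with the same key, which is also a base goal at which $b$ fails. By (2), once $c$ audits have been charged to $b$, its score is always at least $c\gamma-\tau$. If $c>2\tau/\gamma$, then $b$ has been deleted from $C$ and cannot be charged again. There are therefore at most $N(2\tau/\gamma+1)\le 3N\tau/\gamma$ useful audits, which proves (b). ∎

*Proof of Theorem 1.* We begin with the running time. There are at most $N(M+1)$ runs. By (1), each asks BASECASE at most $dQ\le M$ questions, so $|W|\le NM(M+1)$ throughout. Every negative counterexample ends the run or deletes an element of $A$ or $Z$, and a type enters $Z$ at most once per run. So a run makes at most $Q+N+|W|+1$ equivalence queries, and each is processed in polynomial time.

Any program that is returned has been accepted by the teacher. It therefore suffices to show that a run with the target's call $f$ and with $|\beta'-\beta|\le1/M$ returns a program, if it is reached. Fix such a run, let $G$ be the set of goals that satisfy $R$, and assume the event of Lemma 1. We prove by induction on the counterexamples that

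1. $A\supseteq R$;
2. $B_r\supseteq B$ for every $r\in R$;
3. every base type in $W$ is in $Z$.

All three hold at the start of the run. While the first holds, every passed goal is in $G$. Thus Lemma 1 applies, and $C\supseteq B$.

*Negative counterexamples.* Suppose that $H$ derives a false goal $e$, ending with a base clause applied to a goal $g$. Since $A\supseteq R$, each recursive step is valid for the target. So $g$ is not a base goal, and the clause applied to it does not contain $B$. This clause is therefore not $C$. If it is a type in $Z$, it is not a base type. If it is $B_r$, then $r\notin R$ by the second invariant, and in particular $r\notin\mathrm{def}(f)$. Hence the run is not abandoned, and the invariants are preserved.

*Positive counterexamples.* Let $e$ be a true goal that $H$ does not cover. We claim:

> (∗) If $e$ has no stopping goal, or if the chosen pair $(r,b)$ lies in $R\times B$, then the audit is useful.

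Let $e=g_0,\dots,g_m$ be the proof of $e$, so that $m<d$ and $g_m$ is a base goal. If there is no stopping goal, then $g_m$ is passed. If $(r,b)\in R\times B$, then the stopping goal satisfies neither $R$ nor $B$. It is therefore none of $g_0,\dots,g_m$, and again $g_m$ is passed.

Since $H$ does not cover $e$, the goal $g_m$ does not satisfy $C$, and its type is not in $Z$. By the third invariant its type is not in $W$. This proves (∗).

By (∗) and Lemma 1(b), the count of a pair in $R\times B$ never exceeds $L$. So the second invariant is preserved. The first is untouched, and the third is preserved because every type added to $W$ is added to $Z$. This completes the induction.

By (∗) and Lemma 1(b) again, at most $L$ positive counterexamples have no stopping goal. Each pair $(r,b)$ is chosen at most $L+1$ times, since $b$ then leaves $B_r$. So the run handles at most $L+N^2(L+1)=Q-1$ positive counterexamples. It is finite, is never abandoned, and never exhausts its budget, so it ends by returning a program. ∎

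To compare this with Theorem 1 of [Cohen, 1993], let $U$ be a training set, and answer each query with a misclassified training example. AUDIT then finds a consistent program in polynomial time. Our bounds on the size of this program and on the number of calls to BASECASE do not depend on the number of examples. One may afterwards run FORCE2 and prefer its output whenever that is consistent with the data, so nothing is lost if the oracle happens to be exact.

**Corollary 1** *Under the hypotheses of Theorem 1, two-clause linear and closed recursive ij-determinate programs are pac-learnable under any distribution on $U$, with hypotheses of the form returned by AUDIT.*

*Proof.* We use the simulation of Angluin [1988]. Let $q$ bound the number of equivalence queries. Answer each one by drawing $\lceil\epsilon^{-1}\ln(q/\delta)\rceil$ fresh examples, returning a misclassified one if there is one, and accepting otherwise. All counterexamples are genuine, so by the proof above some hypothesis is accepted with probability at least $1-\delta$. The probability of ever accepting one with error above $\epsilon$ is at most $\delta$. ∎

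The two sources of information may also be noisy at the same time.

**Corollary 2** *Corollary 1 remains true if each label is reversed independently with a known probability $\nu<1/2$. The time is then also polynomial in $1/(1-2\nu)$.*

*Proof.* We replace counterexamples by statistics, in the manner of Kearns [1998]. Suppose $H$ has $h$ base clauses. Divide the negative counterexamples into $h$ classes according to the base clause that ends the first derivation, and give these classes the threshold $\epsilon/4h$. Divide the positive counterexamples into at most $N^2+1$ classes according to the chosen pair $(r,b)$, or the absence of a stopping goal. Give these the threshold $\alpha=\epsilon/(4(N^2+1))$.

If $y$ is a noisy label, then $(y-\nu)/(1-2\nu)$ is an unbiased estimate of the true label. So polynomially many fresh examples suffice to estimate the probability of every class to within half its threshold, with total failure probability at most $\delta$ over the execution. If every estimate is below $3/2$ times its threshold, then $H$ has error at most $\epsilon$, and we return it. Otherwise we have found a class whose probability is at least its threshold.

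For a negative class, perform the update of Figure 1, which depends only on the class. For a positive class, draw $w$ examples, audit all their passed goals together, and update $Z$ and the count of the class as before. Except with probability $e^{-\alpha w}$, one of these examples belongs to the class, so (∗) still holds.

Audits are now at most $w$ times larger, so we replace $s$ by $ws$ in the parameters. Then $M$ grows at most quadratically with $w$, and $Q\le M$. Hence a polynomially large $w$ satisfies $Qe^{-\alpha w}\le\delta$. The proof of Theorem 1 now applies, with total failure probability at most $3\delta$. ∎

Unlike FORCE2, AUDIT may return more than one base clause. This cannot be avoided, as the reduction of Pitt and Valiant [1988] shows.

**Proposition 1** *Let $i\ge1$ and $j\ge2$. Unless NP = RP, no algorithm that outputs only two-clause linear and closed recursive ij-determinate programs has the guarantees of Theorem 1.*

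*Proof.* It is NP-complete to decide whether $\{1,\dots,m\}$ can be split into two parts that both meet each set $E$ of a given nonempty family. Take a constant $c_a$ for each element, a constant $c_E$ for each set, and a constant $\top$. Let the unary predicate $q_a$ fail exactly at $c_a$ and at those $c_E$ with $a\in E$. Let *next* map every constant to $\top$. Label each $p(c_a)$ positive and each $p(c_E)$ negative.

A splitting $T_1,T_2$ gives a consistent program with $d=2$. Its base clause tests the $q_a$ with $a\in T_1$, and its recursive clause tests those with $a\in T_2$ and calls *next*.

Conversely, every test other than the $q_a$ applied to the argument of $p$ is constant on the examples, and every call either is the identity or leads to $\top$. So on the examples, a two-clause program is a disjunction of at most two conjunctions of the $q_a$. If it is consistent, then each conjunction meets every $E$, and each $a$ is missing from some conjunction. There are then two disjoint conjunctions, and they yield a splitting.

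Finally, the oracle that always says "false" is $(1,\ell)$-weak, where $\ell$ is the number of constants. Running the supposed algorithm with this oracle and checking its output would put set splitting in RP. ∎

## More than one recursive call

We now turn to the class of [Cohen, 1995a]. Here a hypothesis will be a two-clause program together with a *table*: a list of goals with prescribed truth values, which is consulted before the clauses.

**Theorem 2** *Fix $i$, $j$ and $k$, and let BASECASE be $(\gamma,\ell)$-weak per goal on all goals. Then two-clause ij-determinate programs with $k$ closed recursive calls can be identified exactly on $U$ from equivalence queries, using two-clause programs with tables as hypotheses. The algorithm succeeds with probability at least $1-\delta$, in time polynomial in $n$, $d$, $1/\gamma$, $\ell$ and $\log(1/\delta)$. In particular, the class is pac-learnable with such hypotheses.*

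*Proof.* Keys are now goals. Given $C$, $W$ and a tuple of calls, we *unfold* an example $e$ breadth first, generating each distinct goal once. A generated goal is a *leaf* if it is in $W$ or satisfies $C$. Otherwise it is *inner*, and its $k$ subgoals are generated. The unfolding *breaks* if a call is undefined at an inner goal, if a $(d+1)$-st goal is about to be generated, or if the inner goals contain a cycle.

Let $\mathrm{inner}(e)$ be the set of inner goals generated, which has at most $d$ elements. If the unfolding does not break, let

$$I(e)=\{\text{tests that fail at some inner goal}\}\ \cup\ \{\text{leaves that are in }W\}.$$

Thus $|I(e)|\le N+d$. For $J\subseteq F\cup W$, the hypothesis $H_J$ covers $e$ if and only if the unfolding does not break and $I(e)\cap J=\emptyset$. This is the program with base clause $C$ and recursive tests $J\cap F$, whose table makes the goals of $W\cap J$ false and the other goals of $W$ true.

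The algorithm is shown in Figure 2. It performs forced simulation while recording which example caused each generalization. When this leads to a contradiction, it audits the few examples responsible.

```
W := ∅
for each k-tuple of calls and each β' in {0, 1/M, ..., 1} do   % one run
  C := F;  set all scores to 0
  repeat L+1 times                                           % one phase
    J := F ∪ W;  clear all blame
    loop
      ask an equivalence query; if H_J is accepted then return H_J
      if the counterexample e is negative then
        S := the union of inner(e') over all e' blamed
               for an element of I(e)
        exit the loop
      elseif the unfolding of e breaks then
        S := inner(e);  exit the loop
      else
        blame e for each element of I(e) ∩ J, and delete these from J
    audit(S)
return "failure"
```

Figure 2: Auditing with $k$ recursive calls

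Every counterexample except the last of a phase shrinks $J$, so a phase makes at most $N+|W|+1$ queries. An audit involves at most $d(N+d)\le s$ goals. By (1), each run asks BASECASE at most $M$ questions. There are at most $N^k(M+1)$ runs, so $|W|$ and the total time are polynomial.

Fix a run with the target's calls and with $|\beta'-\beta|\le1/M$, and assume the event of Lemma 1. We show that every audit in this run is useful. Within a phase, put

$$J^*=R\ \cup\ \{\text{false goals in }W\}.$$

Call a true example $e$ *clean* if $\mathrm{inner}(e)$ contains no base goal. The unfolding of a clean example applies the calls only to non-base goals, so it stays within the proof of $e$. Hence it does not break, its inner goals satisfy $R$, and its leaves are true. In particular $I(e)\cap J^*=\emptyset$.

If the phase ends with a positive counterexample, then its unfolding breaks, so it is not clean.

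Suppose instead that the phase ends with a negative counterexample $e$. Its unfolding does not break, and every element of $I(e)$ has been deleted from $J$. If $I(e)\cap J^*$ were empty, every inner goal would satisfy $R$. Every leaf would also be true, being either a true goal of $W$ or a goal that satisfies $C\supseteq B$. Since the unfolding is acyclic, $e$ would then be true. So $I(e)$ contains an element of $J^*$, and the example blamed for that element is not clean.

In both cases $S$ contains an inner goal that is a base goal. An inner goal is not in $W$ and does not satisfy $C$, so the audit is useful. By Lemma 1(b) the run cannot complete $L+1$ audits, and it must therefore return an accepted hypothesis. Pac-learnability follows as in Corollary 1. ∎

Theorem 2 assumes more of the oracle than Theorem 1 does. The next result shows that "per goal" cannot be replaced by "per type".

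**Theorem 3** *Fix $i\ge1$, $j\ge2$ and $0<\eta<1/2$. Suppose that the answer of BASECASE is reversed independently for each type with probability $\eta$, and is the same for all goals of a type. If two-clause ij-determinate programs with two closed recursive calls are pac-learnable in polynomial time from this oracle, with any hypotheses that can be evaluated in polynomial time, then so are deterministic finite automata, from examples alone.*

By Kearns and Valiant [1994], such a learner for automata would yield probabilistic polynomial-time algorithms for inverting RSA, factoring Blum integers and recognizing quadratic residues. Cohen [1995b] also simulates a machine by making unwanted recursive calls succeed at once, and Feldman *et al.* [2007] use coding ideas to separate models of faulty membership queries.

*Proof.* Describe an $m$-state automaton over $\{0,1\}$ by $2m^2+m$ bits, one for each possible transition and one for each possibly accepting state. Write each bit as the parity of

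$$h=\lceil\eta^{-1}\ln(100(2m^2+m))\rceil$$

*shares*, chosen uniformly subject to that parity. Let $v_1,\dots,v_V$ be all the shares.

For each input string $x$ we can construct in polynomial time an acyclic branching program $\Gamma_x$ that reads $v$ and accepts exactly when the automaton accepts $x$. Its nodes record a position in $x$, the current state, the bit being decoded, the number of its shares read so far, and their parity. The construction does not depend on the automaton.

The theory $K$ contains a separate graph for each $x$. It has binary predicates *left* and *right*, whose second arguments are outputs. The *colors* are $*$ and the pairs $(a,b)$ with $1\le a\le V$ and $b\in\{0,1\}$. For each color $c$, a unary predicate $u_c$ holds at every vertex that does not have color $c$. The graph for $x$ is obtained from $\Gamma_x$ as follows.

- The accepting sink has no color, and the rejecting sink has color $*$. Neither has children.
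- A node that reads $v_a$ has color $*$. Its two children are new vertices, called *gates*, with colors $(a,0)$ and $(a,1)$.
- From the gate of color $(a,b)$, a path of $i$ new vertices of color $*$ leads to the $b$-successor of the node. For the gate and each vertex on this path, both children are the next vertex.

Lookups in $K$ can be answered in polynomial time. The target is

$$p(Y)\leftarrow u_*(Y),\,u_{(1,v_1)}(Y),\dots,u_{(V,v_V)}(Y),$$
$$p(Y)\leftarrow \mathit{left}(Y,Y_1),\,\mathit{right}(Y,Y_2),\,p(Y_1),\,p(Y_2).$$

The accepting sink is true and the rejecting sink is false. A gate of color $(a,b)$ is a base goal exactly when $b\ne v_a$. So a node that reads $v_a$ is true exactly when its $v_a$-successor is true. The root for $x$ is therefore true exactly when the automaton accepts $x$. Labeled strings thus give labeled goals, with proofs of polynomial size.

It remains to simulate BASECASE without knowing $v$. For a goal other than a gate the correct answer does not depend on $v$, so we reverse it with probability $\eta$ and remember the result for its type. Tests see only $i$ levels below a goal, so all gates of one color have the same type. The remaining answers therefore consist of one pair for each share $a$, namely

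$$(v_a\oplus\xi_a,\ \ 1\oplus v_a\oplus\xi'_a),$$

where the $\xi_a$ and $\xi'_a$ are independent bits, each equal to 1 with probability $\eta$.

Call the share *erased* if $\xi_a\ne\xi'_a$. This has probability $2\eta(1-\eta)\ge\eta$. So with probability at least $0.99$, every bit of the automaton has an erased share.

Condition on any such set of erased shares. The second answer of each pair is now determined by the first. The $\xi_a$ remain independent of one another and of $v$, and $\xi_a$ is uniform if $a$ is erased. The shares of a bit are uniform given their parity, and an erased share makes the parity of the corresponding first answers uniform. So the vector of all first answers is uniform, whatever the automaton.

We may therefore draw the set of erased shares, choose the first answers uniformly, and fill in the second answers. The result is within statistical distance $0.01$ of the true oracle for randomly chosen shares. Running the supposed learner with $\delta=0.01$ gives a hypothesis of error at most $\epsilon$ for the automaton with probability at least $0.98$. Independent repetition and testing raise the confidence as required. ∎

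## Concluding remarks

Earlier work showed that a perfect base-case oracle makes two-clause recursive determinate programs learnable, and that without an oracle they are as hard as DNF. We have shown that any inverse-polynomial advantage over chance is enough, even in the presence of polynomially many lies. For the linear programs learned by FORCE2, the errors may be systematic, and the oracle may be arbitrary on goals to which the recursive clause does not apply. With two recursive calls, systematic errors make learning cryptographically hard.

Our results are purely formal. The algorithms have not been implemented, and we have made no attempt to reduce the degrees of the polynomials, which are large.

The analysis allows the oracle's accuracy on base goals to vary from goal to goal, but Lemma 1 relies on a common false-alarm rate $\beta$ for the other goals. We do not know whether linear programs remain learnable when an adversary may choose a different rate, at most $\beta$, for each of them.
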